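# A $2^{\Omega(\sqrt d)}$ Lower Bound for Randomized Methods on Polynomially Conditioned Relaxed Cocoercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for variational inequalities with a relaxed $(u,v)$-cocoercive, $\mu$-Lipschitzian operator are usually analysed for $v>u\mu^2$. On $\mathbb R^d$, the unconstrained problem has a unique solution and a global error bound for all $u,v>0$. We prove that it is nevertheless intractable for large $\mu$. If $u,v>0$ are fixed and $\mu$ is a sufficiently large polynomial in $d$, then every randomized method needs $2^{\Omega(\sqrt d)}$ queries in the worst case to halve the residual. Queries may be made anywhere, and each returns the exact germ of the operator. The hard operators are bi-Lipschitz homeomorphisms of $\mathbb R^d$ with polynomial distortion.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$. For $A:C\to H$, the variational inequality $\mathrm{VI}(C,A)$ asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. The operator $A$ is relaxed $(u,v)$-cocoercive, where $u,v>0$, if

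$$\langle Ax-Ay,x-y\rangle\ge-u\|Ax-Ay\|^2+v\|x-y\|^2,\quad\forall x,y\in C.\tag{1.1}$$

For such an operator with Lipschitz constant $\mu$, Li and Li [1] studied an iteration seeking a solution of $\mathrm{VI}(C,A)$ that also solves an equilibrium problem and finitely many fixed point problems. Their step sizes are at most $2(v-u\mu^2)/\mu^2$. Positive steps thus require $v>u\mu^2$, which makes $A$ strongly monotone; compare Saeidi [2].

It is natural to ask whether (1.1) supports an efficient method without this restriction. The case $C=H=\mathbb R^d$ looks favourable. There (1.1) gives $\|Ax-Ay\|\ge r\|x-y\|$, where $r>0$ solves $ur^2+r=v$. By invariance of domain, $A$ is a homeomorphism of $\mathbb R^d$. So the solution $x^*=A^{-1}0$ is unique, $\|x-x^*\|\le\|Ax\|/r$, and the residual has no other local minimum.

Some restrictions have been weakened. Condition (1.1) implies $u$-cohypomonotonicity, which is its case $v=0$. For that class, Lee and Kim [3] obtained dimension-free rates when $u\mu<1/2$, and Alacaoglu, Kim and Wright [4] when $u\mu<1$.

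On the other hand, Hirsch, Papadimitriou and Vavasis [5] and Babichenko [6] proved exponential lower bounds for Brouwer fixed points. Kornowski, Padmanabhan and Shamir [7] proved one for minimizing nonsmooth functions without spurious stationary points. These instances are not bi-Lipschitz equations. Indeed, a polynomially conditioned equation whose Jacobian has a polynomial Lipschitz constant is solved efficiently by Newton continuation. A hard instance must therefore involve many length scales, and its distortion must not multiply from one scale to the next.

The purpose of this paper is to construct such instances. We show that inverting a bi-Lipschitz homeomorphism of $\mathbb R^d$ with distortion $d^{O(1)}$ takes $2^{\Omega(\sqrt d)}$ queries, even with randomization and exact local information. Exhaustive search takes $2^{O(d\log d)}$ queries, and we do not close this gap. Nor do we obtain a superpolynomial bound for distortion independent of $d$.

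Several ideas in the proof have earlier sources. Computing in an auxiliary register and then undoing the computation comes from reversible computing [8]. Composing maps at many scales with bounded distortion appears in Ives and Preiss [9]. Revealing one random parameter per query is a standard lower bound argument; see [10].

## 2. Preliminaries

Throughout, $p$ is a large integer and $N=10p$. A quantity is *polynomial* if it is at most a fixed absolute power of $p$. For $z\in\mathbb R^N$, let $\sigma(z)$ be the $6p$-th smallest of the numbers $\operatorname{dist}(z_i,\mathbb Z)$. Then $0\le\sigma\le1/2$, and $\sigma$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

**Lemma 2.1** (see [6]). *There are absolute constants $L_0,c_0>0$ and $\varepsilon_0\in(0,1)$ with the following property for large $p$. Suppose that, for every $\Phi:[0,1]^p\to[0,1]^p$ that is $L_0$-Lipschitz in $\|\cdot\|_\infty$, a randomized algorithm finds $\xi$ with $\|\Phi(\xi)-\xi\|_\infty\le\varepsilon_0$ with probability at least $1/2$. Then it needs at least $2^{c_0p}$ evaluations of $\Phi$.*

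We call such a point $\xi$ an *approximate fixed point*.

**Lemma 2.2.** *Put $L=10^5p$. There is an $N\times p$ matrix $\Gamma$ with unit rows such that $\|\xi\|\le L\max_{i\in I}|(\Gamma\xi)_i|$ whenever $|I|\ge2p$.*

*Proof.* Choose independent uniform unit rows and put $\delta=1/L$. For a unit vector $\xi$, we have $|(\Gamma\xi)_i|\le2\delta$ with probability at most $2\delta\sqrt p$. Take a $\delta$-net of the sphere with at most $(3/\delta)^p$ points. The probability that some net point has $2p$ such coordinates is at most
$$(3/\delta)^p2^{10p}(2\delta\sqrt p)^{2p}=(12288\,\delta p)^p<1.$$
Outside this event the assertion holds. □

Note that $\|\Gamma\xi\|_\infty\le\|\xi\|$. Consequently,

$$\|\xi\|\le\tfrac12\ \text{ and $2p$ coordinates of $\Gamma\xi$ lie within $\delta$ of $\mathbb Z$}\quad\Longrightarrow\quad\|\xi\|\le L\delta.\tag{2.1}$$

**Lemma 2.3.** *There is $\eta\in(0,10^{-3})$, with $1/\eta$ polynomial, such that each $\Phi$ of Lemma 2.1 determines a smooth map $E:\mathbb R^N\to\mathbb R^p$ with the following properties.*

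1. *$\|E\|\le10^{-3}$, and the first two derivatives of $E$ are polynomially bounded.*
2. *The germ of $E$ at any $z$ can be found with $O(p)$ queries to $\Phi$.*
3. *Unless one of these queries is an approximate fixed point, $\sigma(z'+\Gamma E(z'))\le\frac12-4\eta$ for all $z'$ near $z$.*

*Proof.* Let $n_\delta(z)$ count the coordinates of $z$ within $\delta$ of $\mathbb Z+\frac12$. Fix $0<\delta\le10^{-3}$ and integers $m,m'$ with $2m'-m=2p$. Put $r=\delta/(4\sqrt p)$ and
$$\mathcal D=\{(z,\xi)\in\mathbb R^N\times[0,1]^p:\ n_{\delta/2}(z)\le m,\ n_0(z+r\Gamma\xi)\ge m'\}.$$

Any two elements of $\mathcal D$ satisfy $r\|\xi-\xi'\|\le L\|z-z'\|_\infty$. This is trivial if $\|z-z'\|_\infty>\delta/4$. Otherwise the half-integer coordinates of $z+r\Gamma\xi$ and of $z'+r\Gamma\xi'$ are all among those counted by $n_{\delta/2}(z)$. The two sets then share $2p$ indices, and (2.1) applies.

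Extend $z\mapsto\xi$ coordinatewise to a map $\Delta:\mathbb R^N\to[0,1]^p$ that is $(L/r)$-Lipschitz in $\|\cdot\|_\infty$. It does not depend on $\Phi$. Put $g=r\,\Phi\circ\Delta$ and $\delta'=\varepsilon_0r/L$.

Suppose that $n_\delta(z)\le m$ and $n_{\delta'}(z+\Gamma g(z))\ge m'$. Moving $z$ by at most $\delta'$ gives $z'$ with $(z',\Phi(\Delta z))\in\mathcal D$. Hence
$$\|\Phi(\Delta z)-\Delta z\|_\infty=\|\Delta z'-\Delta z\|_\infty\le\varepsilon_0 .$$

Apply this construction with $(\delta,m,m')=(10^{-3},10p,6p)$ to get $g_1,\delta_1$, and then with $(\delta_1,6p,4p)$ to get $g_2,\delta_2$. Set $E_0(z)=g_1(z)+g_2(z+\Gamma g_1(z))$. This map has a polynomial Lipschitz constant and costs two queries. Unless one of them is an approximate fixed point, $\sigma(z+\Gamma E_0(z))\le\frac12-\delta_2$.

It remains to smooth $E_0$. Let $\varphi_y$ be the hat functions of the Freudenthal triangulation with a small inverse polynomial mesh. Mollify $(\varphi_y-\frac1{2N+2})_+$ at a radius over which $\varphi_y$ changes by less than $\frac1{4N+4}$. The resulting functions $\psi_y$ have closed supports inside $\{\varphi_y>0\}$, and $\sum\psi_y\ge\frac1{4N+4}$. Put
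$$E=\sum_y\psi_yE_0(y)\Big/\sum_y\psi_y .$$
Near $z$, only the at most $N+1$ vertices with $\varphi_y(z)>0$ contribute. For a small enough mesh, $z'+\Gamma E(z')$ is within $\delta_2/2$ of $y+\Gamma E_0(y)$ for each of them. Take $\eta=\delta_2/8$. □

The next lemma says that a point with small $\sigma$ can store a vector of $\mathbb R^p$.

**Lemma 2.4.** *Put $\lambda=1/(800L\sqrt p)$. There are an open set $\mathcal U\subset\mathbb R^N$, a map $q:\mathbb R^N\to\mathbb R^p$ with polynomial Lipschitz constant and $\|q\|\le1/10$, and a norm $\|z\|_*=\|Jz\|$ with $\|J^{\pm1}\|$ polynomial, such that the following hold.*

1. *If $\sigma(z)<2\lambda$, then $z\in\mathcal U$ and $\|q(z)\|\le\sigma(z)/(200\lambda)$.*
2. *If $z\in\mathcal U$ and $\|q(z)+\xi\|<1/20$, then $z+\Gamma\xi\in\mathcal U$ and $q(z+\Gamma\xi)=q(z)+\xi$.*
3. *$\|\Gamma\xi\|_*=\|\xi\|$, and $q$ is locally $(1+1/p)$-Lipschitz on $(\mathcal U,\|\cdot\|_*)$.*
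4. *For symmetric $p\times p$ matrices $X$ there are homeomorphisms $\Theta_X=\Theta_{-X}^{-1}$ of $\mathbb R^N$, with $\Theta_0=I$, which are polynomially Lipschitz in $(X,z)$ for $\|X\|=O(\log p)$. If $z\in\mathcal U$ and $\|e^Xq(z)\|<1/20$, then $\Theta_Xz=z+\Gamma(e^X-I)q(z)$.*

*Proof.* Define the Lipschitz functions
$$\beta(z)=\min_{\|\xi\|\le1/4}\sigma(z-\Gamma\xi),\qquad Q_i(z)=\max_{\|\xi\|\le1/4}\{\xi_i-2L\sigma(z-\Gamma\xi)\}.$$
Two sets of $6p$ indices share at least $2p$. So (2.1) gives, on this ball,
$$\|\xi-\xi'\|\le L\,[\sigma(z-\Gamma\xi)+\sigma(z-\Gamma\xi')].\tag{2.2}$$
Let $\xi^0$ attain $\beta$. By (2.2), $|Q_i-\xi_i^0|\le2L\beta$. Comparison with $\xi^0$ also shows that every maximizer $\xi$ for $Q_i$ has $\sigma(z-\Gamma\xi)\le3\beta$, and so $\|\xi-\xi^0\|\le4L\beta$.

On the open set $\{\beta<8\lambda,\ \|Q\|<1/8\}$, all optimizers therefore have norm below $1/5$. Translating them shows that, there, $\beta(z+\Gamma\xi)=\beta(z)$ and $Q(z+\Gamma\xi)=Q(z)+\xi$ for small $\xi$.

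Let $\psi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be affine in between. Put
$$q=\psi\big(\beta/(2\lambda)\big)\,\psi(20\|Q\|)\,Q,\qquad\mathcal U=\{\beta<2\lambda,\ \|Q\|<1/20\}.$$
Part 1 follows from (2.2) with $\xi'=0$. Part 2 follows by continuation along a segment. For part 3, take $\|\Gamma\xi+y\|_*^2=\|\xi\|^2+p^2(1+\operatorname{Lip}q)^2\|y\|^2$ for $y\perp\operatorname{range}\Gamma$.

Finally, let $\Theta_X$ be the time-one map of $\dot z=\Gamma Xq(z)$. The map $\xi\mapsto q(z+\Gamma\xi)$ is $3$-Lipschitz, so Gronwall's inequality gives the Lipschitz bound. The formula follows from part 2, because $\|e^{sX}q(z)\|^2$ is convex in $s$. □

We also need rounding maps. For $0<\delta\le\lambda$ with $1/\delta$ polynomial, choose an odd increasing diffeomorphism $r$ of $\mathbb R$ that commutes with integer translations and has $r(\frac12-\eta)\le\delta$, with $r',1/r',r''$ polynomially bounded. Let $R_\delta$ apply $r$ to every coordinate. Then

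$$\sigma(z)\le\tfrac12-\eta\quad\Longrightarrow\quad\sigma(R_\delta z)\le\delta.\tag{2.3}$$

## 3. Lower Bound Theorem

Let $\mathcal A(d,\kappa)$ be the class of maps $A:\mathbb R^d\to\mathbb R^d$ with
$$\|x-y\|\le\|Ax-Ay\|\le\kappa\|x-y\|,\quad\forall x,y\in\mathbb R^d.$$
A *local method* chooses points adaptively, possibly at random, and receives the germ of $A$ at each. In particular, it receives the exact value and every derivative that exists there. Its computation is unrestricted.

**Theorem 3.1.** *There are absolute constants $c,C_0>0$ with the following property. Let $p\ge C_0$, $d\ge50p^2$ and $\kappa\ge p^{C_0}$. Suppose that, for every $A\in\mathcal A(d,\kappa)$, a randomized local method makes at most $T$ queries and, with probability at least $1/2$, returns $x$ with $\|Ax\|\le\frac12\|A0\|$. Then $T\ge2^{cp}$.*

The hard map is built recursively from pairs of *stages*. Each stage keeps $\sigma$ small on one output block, unless the query hits a small set located by a secret shift. The stage conceals its shift by storing a vector in the output of a smaller copy of the construction. Exposing the shift thus requires defeating both stages of that copy, and the work doubles at each scale.

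*Proof.* Fix $\Phi$ as in Lemma 2.1. The ratio of successive scales is $\gamma=p^{-C_1}$, where $C_1$ is a large absolute constant. We write $P_0$ for polynomial bounds whose degree does not depend on $C_1$, and $P$ for those whose degree may. Both may change from line to line, and neither depends on $\Phi$, the shifts or the recursion depth. We take $C_1$ so large that every term $P_0\sqrt\gamma$ below is less than $\eta/(10p)$.

The symbol $\delta$ now denotes sufficiently small increments from a given point. We divide the proof into six steps.

*Step 1. A local model whose gain is almost one in both directions.*

Let $j\in\{1,2\}$ and $t\in[0,2]$. By mollification, choose a smooth function $\alpha_j(t,z)$ within $10^{-3}$ of $\min\{t-j+1,\sigma(z)\}$. It is $1$-Lipschitz in $z$ for $\|\cdot\|_\infty$, has polynomially bounded first and second derivatives, and does not depend on $t$ when $t\ge j-\frac14$.

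Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. Put $\chi_l=\chi(50\alpha_j-4-2l)$. Thus $\chi_1,\chi_2,\chi_3$ rise from $0$ to $1$ as $\alpha_j$ crosses $[0.12,0.14]$, $[0.16,0.18]$ and $[0.20,0.22]$, respectively. Let
$$R^t=I+\min\{t,1\}(R_\lambda-I),\qquad\Pi_1=R^t\circ R^t,\qquad\Pi_2=R^t.$$

Suppressing $t$ and $j$, define for $\|\nu\|\le1/400$
$$e=\chi_3E,\qquad\Psi(z,\nu)=J\,\Pi_j\big(z+\chi_3(z)\Gamma\nu\big).$$
The map $z\mapsto\chi_3(z)\Gamma\nu$ is a $\frac14$-contraction for $\|\cdot\|_\infty$, so the partial derivative $\Psi_z$ has a polynomially bounded inverse. Choose an inverse polynomial $\tau\in(0,1)$ with $\tau\|\Psi_\nu\|\le1/(2p)$, and put
$$M=\Psi_z(z,e(z)),\quad G=De\,M^{-1},\quad m=\tau^{\chi_2},$$
$$V=(GG^{\mathsf T}+m^2I)^{1/2},\quad K=-M^{-1}G^{\mathsf T}V^{-2}.$$
These functions, together with $V^{-1}$ and $\log V$, have size and Lipschitz constant at most $P_0$. Moreover $\|V^{-1}G\|\le1$ and $\|\log V\|=O(\log p)$.

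For $\|\nu\|\le\gamma$, consider the successive substitutions

$$\begin{aligned}\nu_1&=V(z)\nu,& z_1&=z+K(z)\nu_1,&\nu_2&=\nu_1+e(z_1),\\ z_2&=z_1+\chi_3(z_1)\Gamma\nu_2,&\nu_3&=\gamma^{\chi_2(z_2)}\nu_2,&\zeta&=\Pi_jz_2.\end{aligned}\tag{3.1}$$

We have $\|\nu_1\|\le\sqrt\gamma$, $\|\nu_2\|\le0.002$ and

$$\|z_2-z-\chi_3(z)^2\Gamma E(z)\|_\infty\le P_0\gamma\le\eta.\tag{3.2}$$

If $\alpha_j(t,z_2)<0.19$, then $e$ vanishes near $z$ and $z_1$, so $\|\nu_2\|\le\|\nu\|$. Otherwise $\chi_2=1$ near $z_2$. Hence

$$\|\nu_3\|\le\max\{\|\nu\|,\gamma/100\},\qquad\|\nu_2\|\,|\delta\chi_2(z_2)|\le P_0\gamma\,(\|\delta z_2\|+|\delta t|).\tag{3.3}$$

In particular, $(t,z,\nu)\mapsto(\zeta,\nu_3)$ is $P_0$-Lipschitz. We claim that

$$\begin{aligned}\|\delta\zeta\|_*&\le(1+1/p)\|\delta\nu\|+P_0(\|\delta z\|+|\delta t|),\\ \|\delta\nu\|&\le(1+1/p)\|\delta\zeta\|_*+P_0|\delta t|+P\|\delta\nu_3\|,\\ \|\delta z\|&\le P_0(\|\delta\zeta\|_*+|\delta t|)+P\|\delta\nu_3\|.\end{aligned}\tag{3.4}$$

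At $\nu=0$ we have $\partial\nu_2/\partial\nu=V-GG^{\mathsf T}V^{-1}=m^2V^{-1}$, and therefore
$$\frac{\partial(J\zeta)}{\partial\nu}=-G^{\mathsf T}V^{-1}+\Psi_\nu\,m^2V^{-1}.$$
Since $m=\tau$ wherever $\Psi_\nu\ne0$, this matrix has norm at most $1+1/(2p)$. For $\|\nu\|\le\gamma$ it changes by at most $P_0\gamma$. This proves the first inequality.

For the other two, reverse the substitutions. By (3.3),
$$\|\delta\nu_2\|\le P_0\sqrt\gamma\,(\|\delta\zeta\|_*+|\delta t|)+P\|\delta\nu_3\|.$$
All remaining inverse substitutions are $P_0$-Lipschitz. It only remains to identify the coefficient of $\|\delta\zeta\|_*$ in the second inequality. Hold $t$ and $\nu_3$ fixed. Up to errors of size $P_0\sqrt\gamma\|\delta\zeta\|_*$, we then get successively
$$\delta z_1=M^{-1}J\delta\zeta,\qquad\delta\nu_1=-GJ\delta\zeta,\qquad\delta\nu=-V^{-1}GJ\delta\zeta .$$
The variation of $V^{-1}$ belongs to the error because it multiplies $\nu_1$. Since $\|V^{-1}G\|\le1$, (3.4) follows.

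*Step 2. Extension of the model to a homeomorphism with a concealed shift.*

We work with three registers $z,a,h\in\mathbb R^N$. Put $q_\gamma(h)=\gamma q(h/\gamma)$. For a shift $w\in\mathbb R^N$, let $U_w$ be the sequence of assignments
$$a\leftarrow R_{\lambda\gamma}(a-w),\quad a\leftarrow a+\Gamma q_\gamma(h),\quad h\leftarrow h-\Gamma q(a),\quad a\leftarrow a+\Gamma q_\gamma(h).$$
Write $[\cdot]_r$ for the projection onto the Euclidean ball of radius $r$. Let $\mathcal M$ be the sequence
$$a\leftarrow\Theta_{\log V(z)}a,\qquad z\leftarrow z+K(z)[q(a)]_{\sqrt\gamma},\qquad a\leftarrow a+\Gamma e(z),$$
$$z\leftarrow z+\chi_3(z)\Gamma[q(a)]_{1/400},\qquad a\leftarrow\Theta_{\chi_2(z)(\log\gamma)I}\,a .$$
Define $\Lambda_j^w=U_w^{-1}\mathcal M\,U_w$.

Every assignment is invertible; the two that change $z$ add a contraction to the identity. Thus $\Lambda_j^w$ is a homeomorphism. It and its inverse are $P$-Lipschitz jointly in $t$ and the registers, and it moves points by at most $P$. It has three further properties.

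**(a)** *If $\alpha_j(t,z)<0.15$, then $\Lambda_j^w$ is locally the identity.* Indeed, so is $\mathcal M$.

**(b)** *If $t\ge j-\frac14$, $\sigma(a-w)\le\frac12-\eta$ and $\sigma(z+\Gamma E(z))\le\frac12-2\eta$, then the new $z$ has $\sigma\le\frac12-\eta$, whatever $h$ is.*

By (2.3) and Lemma 2.4, the first assignment puts $a$ in $\mathcal U$, and $\nu_0=q(a)$ has norm at most $\gamma/200$. Since $\|q_\gamma\|\le\gamma/10$, after $U_w$ we still have $a\in\mathcal U$ and $\|q(a)\|\le\gamma$. Thus $\mathcal M$ performs (3.1) on the pair $(z,q(a))$. If $\chi_3(z)=1$, the conclusion follows from (3.2). If not, then $\sigma(z)<0.23$, and (3.2) again suffices.

**(c)** *On the open set where $\sigma(a-w)<\frac12-\eta$ and $\sigma(h/\gamma)<2\lambda$,*

$$\Lambda_j^w(z,a,h)=(z_2,\ a,\ h'),\qquad h'=h+\Gamma(\nu_3-\nu),\tag{3.5}$$

*where $\nu=q_\gamma(h)$, the quantities $z_2,\nu_3$ are given by (3.1), and $q_\gamma(h')=\nu_3$. This formula does not involve $w$.*

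Here $\|\nu\|<\gamma/100$. The three shears of $U_w$, followed by $\mathcal M$, change the pair $(q(a),q_\gamma(h))$ as follows:
$$(\nu_0,\nu)\to(\nu_0+\nu,\nu)\to(\nu_0+\nu,-\nu_0)\to(\nu,-\nu_0)\to(\nu_3,-\nu_0).$$
Undoing the shears gives $(\nu_0,\nu_3)$. By (3.3), all values remain in the range of Lemma 2.4(2). The net translation of $a$ is therefore zero, and undoing the first assignment restores $a$ exactly.

*Step 3. The recursion.*

We define homeomorphisms $\mathcal G_k(\theta;\cdot)$ of $(\mathbb R^N)^{4k+1}$, with parameter $\theta=(t,s)\in[0,2]\times[0,3]$. Let $\mathcal G_0$ be the identity.

For $k\ge1$, write the argument as $(z,a_1,h_1,a_2,h_2,y)$. The definition uses two shifts $w_1,w_2$ and two copies $\mathcal G_{k-1}^{(1)},\mathcal G_{k-1}^{(2)}$ of the previous map, each with its own shifts. Let $\omega(r)$ equal $3$ for $r\le\frac12-4\eta$, vanish for $r\ge\frac12-3\eta$, and be affine in between.

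Perform the following *stage*, first for $j=1$ and then for $j=2$.

1. From the current registers, compute
$$\omega_j=\min\{s,\ \omega(\sigma(a_j-w_j)),\ \omega(\sigma(z+\Gamma E(z)))\},$$
$$\theta_j=(t_j,s_j)=\big(2\chi_1(t,z)\min\{(\omega_j-1)_+,1\},\ 3(\omega_j-2)_+\big).$$
2. Make the *call* $(h_j,y)\leftarrow\gamma\,\mathcal G_{k-1}^{(j)}\big(\theta_j;(h_j,y)/\gamma\big)$.
3. Apply $\Lambda_j^{w_j}$ to $(z,a_j,h_j)$.
4. Set $z\leftarrow R^tz$.

The call does not change the registers that determine $\theta_j$. So $\mathcal G_k$ is a homeomorphism, and it and its inverse are jointly continuous in $\theta$ and the argument. By induction, it moves each register by at most $P$, and it is the identity when $t=0$.

Call stage $j$ *live* at a point if $\alpha_j\ge0.1$ and $\omega_j\ge1$ at its start. If it is not live, then $t_j=0$ nearby, so its call is locally the identity.

**(d)** *If stage 1 is live, then $\alpha_2<0.1$ at the start of stage 2. In particular, at most one stage is live.*

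For $t\le1.05$ this follows from the definition of $\alpha_2$. For $t>1.05$, property (b) and (2.3) show that stage 1 ends with $\sigma(z)\le\lambda$.

**(e)** *If $t=2$ and some stage is live, then the first output register has $\sigma\le\lambda$.*

This follows from (a), (b), (d) and (2.3).

*Step 4. For $k\le p$, the map $\mathcal G_k$ and its inverse have polynomial Lipschitz constants.*

Let $|\cdot|$ denote the largest Euclidean norm of a register, and let $|\delta\theta|=|\delta t|+|\delta s|$. It suffices to bound small increments at every point, since such bounds integrate along segments.

Call a point *terminal* if $k=0$ or neither stage is live. Near a terminal point the calls have no effect, so both Lipschitz bounds are at most $P$, jointly in $\theta$.

Call a point *regular* if some stage $j$ is live and either $\alpha_j<0.15$, or $\sigma(h_j/\gamma)<2\lambda$ after its call.

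Suppose that stage $j$ is live at a point that is not regular. Then $\chi_1=1$, and its call is made at a terminal point of $\mathcal G_{k-1}^{(j)}$. Indeed, if $\omega_j\le2$, then $s_j=0$. If $\omega_j>2$, then $t_j=2$, and (e) excludes a live stage. So the bound $P$ also holds at these points.

Now consider a regular point with live stage $j$. Let $(z,a,h)$ be the registers just before $\Lambda_j^{w_j}$, let $h'$ be the final value of $h$, and let $\zeta$ be the first output register of $\mathcal G_k$.

If $j=1$, stage 2 locally applies only $R^t$, by (a) and (d). If $j=2$, then $t>1$, and stage 1 is locally a $P$-bi-Lipschitz map of its own three registers that does not depend on $\theta$. In both cases, $\zeta$ is obtained by applying $\Pi_j$ to the first output of $\Lambda_j^{w_j}$. Either (a) applies, or (3.4), (3.5) and Lemma 2.4(3) do. In both cases,

$$\begin{aligned}\|\delta\zeta\|_*&\le(1+1/p)^2\|\delta h\|_*+P_0(\|\delta z\|+|\delta\theta|),\\ \|\delta h'\|&\le P_0(\|\delta h\|+\|\delta z\|+|\delta\theta|),\end{aligned}\tag{3.6}$$

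$$\begin{aligned}\|\delta h\|_*&\le(1+1/p)\|\delta\zeta\|_*+P_0|\delta\theta|+P\|\delta h'\|,\\ \|\delta z\|&\le P_0(\|\delta\zeta\|_*+|\delta\theta|)+P\|\delta h'\|.\end{aligned}\tag{3.7}$$

The register $a$ is unchanged, and the definition of $\theta_j$ gives

$$|\delta\theta_j|\le P_0(|\delta\theta|+\|\delta z\|+\|\delta a\|).\tag{3.8}$$

Let $D_k$ bound the Lipschitz constant of $\mathcal G_k$ in $\theta$. The call is scaled by $\gamma$, so (3.6) and (3.8) give $D_k\le P+\gamma P_0D_{k-1}$. Hence $D_k\le P$ for all $k$.

Next fix $\theta$, and seek constants with $\|\delta\zeta\|_*\le Z_k|\delta x|$ and $|\delta\mathcal G_k|\le B_k|\delta x|$. The change of $\theta_j$ contributes at most $P|\delta x|$ to the output of the call. By (3.6), we may take

$$Z_k=(1+1/p)^2Z_{k-1}+P,\qquad B_k=B_{k-1}+P(1+Z_{k-1}).\tag{3.9}$$

For the inverse, let $y'$ collect all output registers other than $\zeta$. We prove by induction that

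$$|\delta x|\le Z_k'\big(\|\delta\zeta\|_*+\gamma^{-1/2}|\delta\theta|\big)+B_k'|\delta y'|.\tag{3.10}$$

At a regular point, the induction hypothesis bounds the increment of the input of the call by
$$Z'_{k-1}\big(\|\delta h\|_*+\sqrt\gamma\,|\delta\theta_j|\big)+B'_{k-1}|\delta y'|.$$
By (3.7), (3.8) and the choice of $\gamma$,
$$\|\delta h\|_*+\sqrt\gamma\,|\delta\theta_j|\le(1+2/p)\big(\|\delta\zeta\|_*+\gamma^{-1/2}|\delta\theta|\big)+P|\delta y'|.$$
The other input registers are recovered with Lipschitz constant $P$. So (3.10) holds with constants obeying the recursions (3.9).

The initial constants are polynomial and $(1+1/p)^{2p}\le e^2$. All the constants are therefore polynomial for $k\le p$.

*Step 5. A query reveals at most one new shift.*

Put $F_w=\mathcal G_p((2,3);\cdot)$, where $w$ denotes the family of all shifts. Label the stages by nonempty words $b$ over $\{1,2\}$ of length at most $p$, so that the call of stage $b$ contains the stages $b1$ and $b2$.

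Number the $2^{p+1}-2$ words in postorder. Then $1\cdots1$, of length $p$, is first, and the word $2$ is last. If $b$ has length less than $p$, its immediate predecessor is $b2$. If $b=b'21\cdots1$ has length $p$, its immediate predecessor is $b'1$. Here $b'$ and the final string of ones may be empty.

In the evaluation at $x$, call a stage *reached* if all the stages labelled by its proper nonempty prefixes are live. The other stages lie inside calls that are locally the identity. By (d), at most two stages of each length are reached, and they belong to the same call. This has two consequences:

- The germ of $F_w$ at $x$ can be computed from $w$ with $O(p^2)$ queries to $\Phi$. We include the queries for the germ of $E$ at the initial $z$ of every reached stage.
- The register $a$ of a reached stage $b$ initially equals a fixed coordinate block $a_b(x)$ of $x$.

Say that $x$ is *safe* for $w_b$ if $\sigma(a_b(x)-w_b)<\frac12-4\eta$.

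**Claim.** *Let $1\le i\le2^{p+1}-2$, and let $w,w'$ agree at the stages numbered at most $i$. Suppose that $x$ is safe for $w_b$ and $w'_b$ at all stages numbered at least $i$. Suppose also that computing the germ of $F_{w'}$ at $x$ queries no approximate fixed point. Then $F_w=F_{w'}$ near $x$, and the first register of $F_w(x)$ has $\sigma\le\lambda$.*

Consider the evaluation with $w'$. By Lemma 2.3(3), the two conditions on $\sigma$ in (b) hold at every reached stage numbered at least $i$. As in (d) and (e), we obtain two facts:

- If $b1$ is such a stage, then $\alpha_2<0.1$ at the start of $b2$.
- If $b2$ is such a stage and its parameter is $t=2$, then it ends with $\sigma(z)\le\lambda$.

Applied to the word $2$, the second fact gives the bound on the first register of $F_{w'}(x)$.

Call a stage *late* if its number exceeds $i$. Nonempty prefixes of late stages are late. Starting from $s=3$, we see that $\omega_j=3$ near $x$ at every reached late stage.

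Let $b$ be a reached late stage. If $\alpha_j<0.15$ there, then (a) applies. Suppose instead that $\alpha_j\ge0.15$. Then $b$ cannot have length $p$. For otherwise $b=b'21\cdots1$, and $b'1$ is reached and has number at least $i$. The first fact would give $\alpha_2<0.1$ at $b'2$, which is impossible whether $b'2$ equals $b$ or is a proper prefix of it.

So $b$ has length less than $p$, and its call has $t_j=2$. The stage $b2$ is reached and has number at least $i$. By the second fact, the call ends with $\sigma(h_j/\gamma)\le\lambda$, and (c) applies.

Thus, near $x$, every reached late stage computes the same $\theta_j$ and applies the same local map for $w_b$ as for $w_b'$. The two evaluations agree operation by operation, which proves the claim.

*Step 6. Reduction from Lemma 2.1.*

The dimension of $F_w$ is $10p(4p+1)\le d$. Let $\kappa_0\ge1$ be a polynomial bound for the Lipschitz constants of $F_w$ and $F_w^{-1}$. Let $x^\circ$ have first register $(\frac12,\dots,\frac12)$ and all other registers zero. Define
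$$A_w(x,x')=\big(\kappa_0(F_w(x)-x^\circ),\ x'\big),$$
where $x'$ denotes the unused coordinates. For large $C_0$ we have $A_w\in\mathcal A(d,\kappa)$. Also $\|A_w0\|\le P$, whereas $\|A_w(x,x')\|\ge1/4$ whenever the first register of $F_w(x)$ has $\sigma\le\lambda$.

The class $\mathcal A(d,\kappa)$ is invariant under translations of the argument. Restart the given method $O(\log p)$ times, each time from the best point found so far. This gives a method with $T'=O((T+1)\log p)$ queries which, on every $A_w$, queries a point of residual below $1/4$ with probability at least $3/4$. If $T'>2^p$, the theorem follows. So assume that $T'\le2^p$.

Given access to $\Phi$, draw the shifts independently and uniformly from $[0,1]^N$, and simulate this method. Answer its $i$-th query $(x_i,x_i')$ with the germ of $A_{w'}$, where $w'_b=w_b$ at the first $i$ stages and $w'_b=a_b(x_i)$ at the others. The point $x_i$ is automatically safe for the substituted shifts. It is independent of the shifts $w_b$ numbered at least $i$.

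If $x_i$ is unsafe for such a $w_b$, then at least $4p$ coordinates of $a_b(x_i)-w_b$ lie within $4\eta$ of $\mathbb Z+\frac12$. This has probability at most $2^{10p}(8\eta)^{4p}\le2^{-17p}$. The probability that it happens for some $i$ and $b$ is at most $2^{1-15p}$.

Suppose that it never happens and that no approximate fixed point is queried. By the claim, the simulation then coincides with the true run on $A_w$, and every queried residual is at least $1/4$. The true run behaves in this way with probability at most $1/4$.

Hence, for every $\Phi$, the simulation finds an approximate fixed point with probability at least $\frac34-2^{1-15p}\ge\frac12$. It uses $O(p^2T')$ queries to $\Phi$. Lemma 2.1 now gives $T\ge2^{cp}$. This completes the proof. □

Rescaling the operators of Theorem 3.1 gives the result for the class (1.1).

**Corollary 3.2.** *Let $u,v>0$, and let $\ell$ be the positive root of $u\ell^2-\ell=v$. Let $p\ge C_0$, $d\ge50p^2$ and $\mu\ge\ell p^{C_0}$. Suppose that, for every relaxed $(u,v)$-cocoercive, $\mu$-Lipschitzian $A:\mathbb R^d\to\mathbb R^d$, a randomized local method finds $x$ with $\|Ax\|\le\frac12\|A0\|$ with probability at least $1/2$. Then it needs at least $2^{cp}$ queries. In particular, for $\mu\ge\ell d^{C_0/2}$ it needs $2^{\Omega(\sqrt d)}$ queries.*

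*Proof.* Let $A\in\ell\,\mathcal A(d,p^{C_0})$ and $x\ne y$. Put $r=\|Ax-Ay\|/\|x-y\|$, so that $\ell\le r\le\mu$. Then
$$\langle Ax-Ay,x-y\rangle+u\|Ax-Ay\|^2\ge(ur^2-r)\|x-y\|^2\ge v\|x-y\|^2 .$$
Thus $A$ satisfies (1.1), and Theorem 3.1 applies. □

Corollary 3.2 concerns the common solution problem of [1] with $C=\mathbb R^d$, the zero bifunction and identity mappings. Once the relation between $u$, $v$ and $\mu$ is dropped, no local method solves even this case with a number of queries polynomial in $d$ and $\mu$.

The same computation with $v=0$ and $\ell=1/u$ gives the following.

**Corollary 3.3.** *Let $p\ge C_0$, $d\ge50p^2$ and $u\mu\ge p^{C_0}$. For randomized local methods, halving the residual of a $u$-cohypomonotone, $\mu$-Lipschitzian equation on $\mathbb R^d$ with probability at least $1/2$ requires $2^{cp}$ queries in the worst case. This holds even if the operator is known to be a homeomorphism satisfying $\|x-x^*\|\le u\|Ax\|$. In particular, the number of queries is superpolynomial in $d$ already for $u\mu=(\log d)^{2C_0}$.*
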